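\documentclass[11pt]{article}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=2.3cm,bottom=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Convergence Rates of the Linear Scalarization Proximal Point Method for Quasiconvex Multiobjective Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We determine the dimension-free worst-case rate of the linear scalarization proximal point method for $m$ quasiconvex objectives. No error bound, growth condition or constraint qualification is assumed, and the weights may change arbitrarily between steps. For Lipschitz objectives and exact steps, the smallest residual after $N$ iterations has worst-case order $N^{-2^m/(2^{m+1}-1)}$, so the number of objectives enters the exponent. For objectives with Lipschitz gradients, and proximal parameters large enough to make the subproblems convex, the order is $N^{-3/4}$ for every $m$. In both cases we prove upper and lower bounds. The order $N^{-3/4}$ is also exact for multiobjective steepest descent, and for gradient descent on a single smooth quasiconvex function. It is attained by $C^\infty$ functions of $O(\log N)$ variables whose only critical points are global minimizers.

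\medskip
\noindent{\bf Keywords:} Multiobjective minimization, quasiconvex functions, proximal point methods, gradient descent, iteration complexity, Fej\'er convergence.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min\{F(x):x\in\R^n\},
\end{equation}
where each component of $F=(F_1,\dots,F_m):\R^n\to\R^m$ is quasiconvex and $\R^m$ carries the componentwise order $\preceq$. Quasiconvexity expresses the convexity of a preference relation, which makes (\ref{prob}) a basic model of choice under several criteria.

Building on Bonnel et al.\ \cite{BIS} and Apolin\'ario et al.\ \cite{APO}, Papa Quiroz et al.\ \cite{PAVO} studied the iteration
\begin{equation}\label{spp}
0\in\hat\partial\Big(\ip{F(\cdot)}{z_k}+\frac{\alpha_k}{2}\|\cdot-x^k\|^2+\delta_{\Omega_k}\Big)(x^{k+1}),
\qquad \Omega_k=\{x:F(x)\preceq F(x^k)\},
\end{equation}
which they called the SPP algorithm. Here $z_k\in\R^m_+$ is a unit vector, $\alpha_k>0$, and $\hat\partial$ is the Fr\'echet subdifferential. Although $\ip{F(\cdot)}{z_k}$ need not be quasiconvex, they proved that $\{x^k\}$ converges and that, for bounded $\alpha_k$, the residual
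\[
g^k=\alpha_k(x^k-x^{k+1})
\]
tends to zero. A small residual certifies approximate Pareto criticality, and it is the stopping test in \cite[Section 7]{PAVO}. The cost of the method is therefore governed by the decay of
\[
R_N=\min_{0\le k<N}\|g^k\|.
\]
Their Fej\'er inequality gives $R_N=O(N^{-1/2})$, the order that descent methods achieve with no convexity at all. For one convex function the order is $N^{-1}$. We ask what quasiconvexity alone gives.

The closest results are of three kinds.
\begin{itemize}
\item Fliege et al.\ \cite{FVV}, Ferreira et al.\ \cite{FLP} and Tanabe et al.\ \cite{TFY} obtained the rates $N^{-1/2}$ and $N^{-1}$ for multiobjective descent methods on nonconvex and convex problems, respectively. In \cite{FLP} quasiconvexity yields convergence of the iterates. Faster scalar rates are known under quantitative hypotheses such as strong quasiconvexity \cite{GLM} or quasar-convexity \cite{ABKLY,HSS}. We use no hypothesis of this type.

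\item Nesterov \cite{Nes} and Hazan et al.\ \cite{HLS} proved rates in function value for the \emph{normalized} gradient method on one quasiconvex function. Their argument places a ball around a minimizer inside the current sublevel set. We borrow this idea in Lemmas \ref{ball} and \ref{alt}.

\item Descent paths of quasiconvex functions are self-contracted, so their length is at most a dimensional constant times their diameter; see Manselli and Pucci \cite{MP}, Daniilidis et al.\ \cite{DDDL} and Gupta et al.\ \cite{GBR}. This gives $R_N=O(1/N)$ in each fixed dimension, but the constants in these works are at least exponential in $n$. Our bounds do not involve $n$.
\end{itemize}
To our knowledge, no dimension-free order better than $N^{-1/2}$ was known under quasiconvexity alone, either for (\ref{spp}) or for the gradient norm in ordinary gradient descent. We prove that the worst-case orders are the following.
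\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Setting & $R_N$ & Steps until $R_N\le\eps$ & Theorems\\ \hline
$L$-Lipschitz, exact steps & $N^{-2^m/(2^{m+1}-1)}$ & $\eps^{-2+2^{-m}}$ & \ref{lipup}, \ref{liplow}\\ \hline
$L$-smooth, $\alpha_k\ge\sqrt m\,L$ & $N^{-3/4}$ & $\eps^{-4/3}$ & \ref{smup}, \ref{smlow}\\ \hline
\end{tabular}
\end{center}
The exponents of $1/N$ in the first row are $2/3,\,4/7,\,8/15,\dots$ They depend on $m$ because an objective with little left to gain can still block a step that is much better for the others. The second row also holds for the steepest descent method of Fliege and Svaiter \cite{FS} with a constant step. In particular, the exact order of gradient descent on smooth quasiconvex functions is $N^{-3/4}$.

Section 2 fixes notation, and Section 3 states the assumptions and the algorithm. Section 4 treats Lipschitz objectives. Sections 5 and 6 prove the upper and lower bounds for smooth objectives. Section 7 lists what remains open.

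\section{Preliminaries}

\subsection{Notation and Pareto criticality}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\delta_\Omega$ for the indicator function of $\Omega$. The relation $v\in\hat\partial f(x)$ means that $f(x)$ is finite and $f(y)\ge f(x)+\ip{v}{y-x}+o(\|y-x\|)$. For locally Lipschitz $F$, let
\[
\theta(x)=\min\Big\{\|v\|:v\in\operatorname{conv}\bigcup_{i=1}^m\partial^oF_i(x)\Big\},
\]
where $\partial^o$ is the Clarke subdifferential \cite{Cla}. The point $x$ is Pareto--Clarke critical when $\theta(x)=0$. For continuously differentiable $F$ this is the usual Pareto criticality.

\subsection{Smooth quasiconvex functions}

A function is quasiconvex if its sublevel sets are convex. If $f$ is also differentiable, then
\begin{equation}\label{qc}
f(y)\le f(x)\quad\Longrightarrow\quad\ip{\nabla f(x)}{x-y}\ge0 .
\end{equation}
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case
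\begin{equation}\label{taylor}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le \tfrac L2\|y-x\|^2 .
\end{equation}

\begin{lemma}\label{ball}
Let $f$ be quasiconvex and $L$-smooth. If $r\ge0$ and $r\|\nabla f(y)\|+Lr^2/2\le f(x)-f(y)$, then $\ip{\nabla f(x)}{x-y}\ge r\|\nabla f(x)\|$.
\end{lemma}
\begin{proof}
By (\ref{taylor}), $f\le f(x)$ on the closed ball of radius $r$ about $y$. Apply (\ref{qc}) to every point of this ball.
\end{proof}

\section{The Problem and the Algorithm}

\noindent{\bf SPP Algorithm} \cite{PAVO}
\begin{description}
\item[Initialization:] Fix $x^0\in\R^n$ and $\bar\alpha>0$.
\item[Main Steps:] Select $\alpha_k\in(0,\bar\alpha]$ and $z_k\in\R^m_+$ with $\|z_k\|=1$, and let $x^{k+1}$ solve (\ref{spp}).
\end{description}
We impose no stopping rule. The steps are called \emph{exact} if
\[
x^{k+1}\in\arg\min\Big\{\ip{F(x)}{z_k}+\frac{\alpha_k}{2}\|x-x^k\|^2:x\in\Omega_k\Big\}.
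\]
In all cases $F(x^{k+1})\preceq F(x^k)$ and
\begin{equation}\label{res}
g^k\in\hat\partial\big(\ip{F(\cdot)}{z_k}+\delta_{\Omega_k}\big)(x^{k+1}).
\end{equation}
We put $s_k=\|x^{k+1}-x^k\|$ and assume throughout:
\begin{description}
\item[$\bf(H_1)$] Each $F_i:\R^n\to\R$ is quasiconvex and locally Lipschitz.
\item[$\bf(H_2)$] There is a point $x^*$ with $\|x^0-x^*\|\le D$ and $F(x^*)\preceq F(x^k)$ for all $k$.
\end{description}
The existence of $x^*$ is what the completeness assumption $(C_3)$ of \cite{PAVO} provides. If $\Omega_0$ is bounded, $\bf(H_2)$ holds with $D=\operatorname{diam}\Omega_0$.

\subsection{The Fej\'er inequality}

Part (i) below comes from \cite[Subsection 4.2]{PAVO}.

\begin{proposition}\label{basic}
\begin{enumerate}
\item[(i)] If $F(y)\preceq F(x^{k+1})$, then $\ip{g^k}{x^{k+1}-y}\ge0$ and
\begin{equation}\label{fejer}
\|x^k-y\|^2-\|x^{k+1}-y\|^2=s_k^2+\frac2{\alpha_k}\ip{g^k}{x^{k+1}-y}.
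\end{equation}
\item[(ii)] $\|x^k-x^*\|\le D$, $\sum_ks_k^2\le D^2$ and $R_N\le\bar\alpha D/\sqrt N$.
\item[(iii)] $\theta(x^{k+1})\le\|g^k\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
On the segment $[x^{k+1},y]$ we have $F\preceq F(x^{k+1})$, so (\ref{res}) gives the inequality in (i). Expanding the squares gives (\ref{fejer}), and summing it with $y=x^*$ gives (ii).

For (iii), let $x=x^{k+1}$ and suppose $\theta(x)>0$. Let $v$ be the unit vector opposite to the element of least norm that defines $\theta(x)$. Then $F_i(x+tv)\le F_i(x)-t\theta(x)+o(t)$ for all $i$, so $x+tv\in\Omega_k$ for small $t>0$. Now (\ref{res}) gives $\ip{g^k}{v}\le-\theta(x)\sum_iz_{k,i}\le-\theta(x)$.
\end{proof}

\section{Rate Analysis I: Nondifferentiable Case}

In this section $\kappa_m=2^m/(2^{m+1}-1)$.

\subsection{The upper bound}

Each exact step either approaches $x^*$ substantially or decreases the objectives that are already close to their values at $x^*$.

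\begin{lemma}\label{alt}
Let each $F_i$ be $L$-Lipschitz and let step $k$ be exact. Let $0<r\le D$, and let $I\subset\{1,\dots,m\}$ satisfy $F_i(x^{k+1})-F_i(x^*)\ge Lr$ for $i\in I$. If $\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2<rs_k$, then
\[
\sum_{i\notin I}\big(F_i(x^k)-F_i(x^{k+1})\big)\ge\frac{\alpha_ks_k^2r^2}{32D^2}.
\]
\end{lemma}
\begin{proof}
Write $x=x^{k+1}$, $d=x^k-x$ and $s=s_k$. By (\ref{fejer}), $s>0$ and $\ip{d}{x-x^*}<rs/2$. Hence $v=x^*+rd/s-x$ satisfies $\ip dv>rs/2$ and $\|v\|\le2D$. Put $t=rs/(8D^2)$ and
\[
x'=x+tv=\Big(1-t-\frac{tr}s\Big)x+tx^*+\frac{tr}{s}x^k .
\]
Both $t$ and $tr/s$ are at most $1/8$, so $x'$ belongs to the convex set $\Omega_k$. For $i\in I$ we have $F_i(x+v)\le F_i(x^*)+Lr\le F_i(x)$, and therefore $F_i(x')\le F_i(x)$. Moreover
\[
\|x'-x^k\|^2\le s^2-trs+4t^2D^2=s^2-\frac{r^2s^2}{16D^2}.
\]
Comparing $x$ with $x'$ in the subproblem gives
\[
\frac{\alpha_kr^2s^2}{32D^2}\le\ip{F(x')-F(x)}{z_k}\le\sum_{i\notin I}z_{k,i}\big(F_i(x^k)-F_i(x)\big).
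\]
Since $z_{k,i}\le1$, the lemma follows.
\end{proof}

\begin{theorem}\label{lipup}
Assume $\bf(H_1)$ and $\bf(H_2)$, let each $F_i$ be $L$-Lipschitz, and let the steps be exact. For every choice of weights and every $N\ge\max\{m+2,\bar\alpha D/L\}$,
\[
R_N\le\min\Big\{\frac{\bar\alpha D}{\sqrt N},\ 32\,mL\Big(\frac{\bar\alpha D}{LN}\Big)^{\kappa_m}\Big\}.
\]
\end{theorem}
\begin{proof}
The first bound is Proposition \ref{basic}(ii). Let $\eps=R_N>0$. For $k<N$ we have $s_k\ge\eps/\bar\alpha$ and $\alpha_ks_k^2\ge\eps^2/\bar\alpha$. Define
\[
M=\Big\lfloor\frac N{m+2}\Big\rfloor\ge\frac N{6m},\qquad
u=\min\Big\{1,\frac{M\eps^2}{32m\bar\alpha LD}\Big\},\qquad r_j=Du^{2^j-1}.
\]
Then $r_0=D$ and $r_{j+1}=ur_j^2/D\le r_j$. We claim that
\begin{equation}\label{claim}
M\eps r_m\le\bar\alpha D^2 .
\end{equation}
Suppose not. Then fewer than $M$ steps decrease $\|x^k-x^*\|^2$ by $\eps r_m/\bar\alpha$ or more. Among the other indices $k<N$, choose sets $K_0,\dots,K_m$ of $M$ elements each, with all of $K_{j+1}$ preceding all of $K_j$.

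We construct sets $I_j$ of $j$ objectives, for $0\le j\le m$, such that
\[
F_i(x^{k+1})-F_i(x^*)\ge Lr_j\qquad(i\in I_j,\ k\in K_j\cup\dots\cup K_m).
\]
Start with $I_0=\emptyset$. Given $I_j$, Lemma \ref{alt} applies with $r=r_j$ to every $k\in K_j$, so
\begin{equation}\label{drop}
\sum_{i\notin I_j}\sum_{k\in K_j}\big(F_i(x^k)-F_i(x^{k+1})\big)\ge\frac{M\eps^2r_j^2}{32\bar\alpha D^2}\ge mLr_{j+1}.
\end{equation}
If $j<m$, some objective outside $I_j$ thus decreases by at least $Lr_{j+1}$ during the steps in $K_j$. Adding it to $I_j$ gives $I_{j+1}$. For $j=m$ the left side of (\ref{drop}) is an empty sum, a contradiction. This proves (\ref{claim}).

If $u=1$, then (\ref{claim}) gives $\eps\le6m\bar\alpha D/N$, which suffices because $\bar\alpha D\le LN$. Otherwise (\ref{claim}) reads
\[
\Big(\frac{M\eps}{\bar\alpha D}\Big)^{2^m}\Big(\frac{\eps}{32mL}\Big)^{2^m-1}\le1 .
\]
Hence $\eps\le(32mL)^{1-\kappa_m}(6m\bar\alpha D/N)^{\kappa_m}$, which implies the stated bound.
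\end{proof}

\subsection{The lower bound}

The next theorem shows that Theorem \ref{lipup} is sharp in $N$, $L$, $D$ and $\bar\alpha$ simultaneously.

\begin{theorem}\label{liplow}
Let $m\ge1$, $L,D,\alpha>0$ and $N\ge\max\{2,32\sqrt m\,\alpha D/L\}$. There are nonnegative $L$-Lipschitz quasiconvex functions $F_1,\dots,F_m$ on $\R^{2N}$, with a common minimizer within distance $D$ of $x^0=0$, for which the exact steps with $\alpha_k=\alpha$ and $z_k=m^{-1/2}(1,\dots,1)$ are unique and satisfy
\[
R_N\ge\frac15\min\Big\{\frac{\alpha D}{\sqrt N},\ \frac L{\sqrt m}\Big(\frac{\alpha D}{LN}\Big)^{\kappa_m}\Big\}.
\]
\end{theorem}

We prescribe a path whose distant steps are orthogonal, a familiar way to produce long descent paths \cite{GBR,RL}. The first objective makes it profitable to move. Each further objective is much flatter than the preceding one, and rules out the shortcuts that the preceding one allows.

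\begin{proof}
{\it Step 1: parameters.} Put $\beta=\sqrt m\,\alpha$, $b=\beta D/L$, $q=2^{m+1}-1$ and
\[
X=10b(N/b)^{1/q},\qquad K=\max\{2,\lceil X\rceil\},\qquad s=\frac D{\sqrt{KN}},\qquad\sigma=\frac bK .
\]
Since $N\ge32b$ and $q\ge3$, we have $K\le N$ and $\sigma\le1/10$. For $1\le i\le m$ let
\[
\sigma_i=\sigma^{2^i-1},\qquad \eta_i=\tfrac23\beta s^2\sigma^{2^i-2}.
\]
From $\beta s/L=\sigma\sqrt{K/N}<1$ we obtain
\begin{equation}\label{par}
\frac{\eta_i}L=\frac23s\sigma_i\sqrt{\frac KN},\qquad
\eta_{i+1}=\frac23\beta s^2\sigma_i^2,\qquad
\sum_i\eta_i<0.7\beta s^2,\qquad \frac{\eta_m}L\le\frac{sK}{4N}.
\end{equation}
The last inequality holds because $K^q\ge9Nb^{q-1}$, that is, $\sigma_m^2\le K/(9N)$.

\smallskip
{\it Step 2: the path.} Let $e_1,\dots,e_{2N}$ be the canonical basis. For $0\le k<N$ put
\[
v_k=K^{-1/2}(e_{k+1}+\dots+e_{k+K}),\qquad x^{k+1}=x^k+sv_k .
\]
Then $\ip{v_k}{v_l}=(1-|k-l|/K)_+$, and so $\|x^N\|^2\le s^2KN=D^2$. For $j\ge1$, whenever the indices are at most $N$,
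\begin{equation}\label{path}
\|x^{k+j}-x^k\|^2\ge(2j-1)s^2,\qquad \ip{v_k}{x^{k+1+j}-x^{k+1}}\ge\frac{sK}{4N}\,j .
\end{equation}
The first bound uses $\ip{v_l}{v_{l+1}}\ge1/2$. For the second, note that $j\mapsto\sum_{l=1}^j(1-l/K)_+$ is concave, vanishes at $0$, and equals $(K-1)/2\ge K/4$ at $N$.

\smallskip
{\it Step 3: the objectives.} For $0\le p\le N$ put $t_{ip}=(N-p)\eta_i$ and
\[
H_{ip}(x)=\min_\pi\Big\{\sum_j\pi_jt_{ij}+L\Big\|x-\sum_j\pi_jx^j\Big\|\Big\},\qquad
F_i(x)=\min_{0\le p\le N}\max\{t_{ip},H_{ip}(x)\},
\]
where $\pi$ ranges over the probability vectors on $\{p,\dots,N\}$. Each $H_{ip}$ is convex and $L$-Lipschitz, and $H_{ip}$ is nondecreasing in $p$. For $t\ge0$ we therefore have $\{F_i\le t\}=\{H_{ip}\le t\}$, where $p$ is the least index with $t_{ip}\le t$. Thus $F_i$ is nonnegative, $L$-Lipschitz and quasiconvex. Also $F_i(x^p)\le t_{ip}$, so $x^N$ minimizes every $F_i$.

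Let $p_i(x)$ be the least $p$ with $t_{ip}\le F_i(x)$. Suppose $p=p_i(x)>k\ge0$, and put $u=F_i(x)-t_{ip}\in[0,\eta_i)$. Since $H_{ip}(x)\le F_i(x)$, there is $w=\sum_{j\ge p}\pi_jx^j$ with
\[
L\|x-w\|\le u+\eta_i\mu,\qquad \mu=\sum_j\pi_j(j-p).
\]
Taking the inner product with $(1,\dots,1)$ shows $h:=\|w-x^p\|\ge\mu s\sqrt{K/(2N)}$. By (\ref{par}), $\|x-w\|\le u/L+\sigma_ih$. As all $\ip{v_l}{v_{l'}}$ are nonnegative,
\[
\|w-x^k\|\ge\big(\|x^p-x^k\|^2+h^2\big)^{1/2}\ge(1-\sigma_i^2)^{1/2}\|x^p-x^k\|+\sigma_ih .
\]
It follows that
\begin{equation}\label{dist}
\|x-x^k\|\ge(1-\sigma_i^2)^{1/2}\|x^p-x^k\|-u/L .
\end{equation}
Because $u/L\le\sigma s\le\sigma\|x^p-x^k\|$ and $\sigma\le1/10$, this implies
\begin{equation}\label{dist2}
\|x-x^k\|^2\ge0.8\,\|x^p-x^k\|^2>0 .
\end{equation}
In particular $p_i(x^k)\le k$. Hence $F_i(x^k)=t_{ik}$ for all $i$ and $k$, and $x^{k+1}\in\Omega_k$. Finally, if $i=m$ and $p=k+1$, then (\ref{path}) and (\ref{par}) give $\ip{v_k}{w-x^{k+1}}\ge\eta_m\mu/L$, so that
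\begin{equation}\label{half}
\ip{v_k}{x-x^{k+1}}\ge-u/L .
\end{equation}

\smallskip
{\it Step 4: the algorithm follows the path.} Fix $k<N$ and $x\ne x^{k+1}$, and put $u_i=F_i(x)-t_{i,k+1}$. It suffices to prove that
\[
Q:=\sum_iu_i+\frac\beta2\big(\|x-x^k\|^2-s^2\big)>0 .
\]
Let $j=\max_ip_i(x)-k$. If $j\ge2$, then $u_i\ge-(j-1)\eta_i$ for all $i$. By (\ref{dist2}) and (\ref{path}), $\|x-x^k\|^2-s^2\ge1.4(j-1)s^2$, and so $Q>0$ by (\ref{par}).

If $j\le1$, then all $u_i\ge0$, and $u_i<\eta_i$ implies $p_i(x)=k+1$. One of three cases occurs.
\begin{itemize}
\item $u_1\ge\eta_1$. Then $Q\ge\eta_1-\beta s^2/2>0$.
\item $u_i<\eta_i$ and $u_{i+1}\ge\eta_{i+1}$ for some $i<m$. By (\ref{dist}), $\|x-x^k\|^2\ge(1-\sigma_i^2)s^2-2su_i/L$. Hence $Q\ge(1-\beta s/L)u_i+\eta_{i+1}-\beta s^2\sigma_i^2/2>0$.
\item $u_m<\eta_m$. By (\ref{half}), $Q\ge(1-\beta s/L)u_m+\frac\beta2\|x-x^{k+1}\|^2>0$.
\end{itemize}
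Thus $R_N=\alpha s=\alpha D/\sqrt{KN}$. The theorem follows from $K\le\max\{2,2X\}$ and
\[
\frac{\alpha D}{\sqrt{2XN}}=\frac{L}{\sqrt{20m}}\Big(\frac bN\Big)^{\kappa_m}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{liplow} concerns the residual, which is the certificate that the algorithm computes. Its objectives have plateaus, and the measure $\theta$ can become small sooner. Under the hypotheses of Theorem \ref{lipup}, with a constant weight $z$,
\[
\min_{1\le k\le N}\theta(x^k)\le\Big(\frac{2L\bar\alpha^2D^2}{N(N-1)}\Big)^{1/3}\qquad\text{for every }m .
\]
Indeed, call the left side $\eps$, and put $x=x^{k+1}$ and $\Delta_i=F_i(x)-F_i(x^*)$. By (\ref{qc}) and Clarke's gradient formula, $\ip{\xi}{y-x}\le0$ whenever $\xi\in\partial^oF_i(x)$ and $\|y-x^*\|<\Delta_i/L$. So the upper directional derivative of $F_i$ at $x$ along $x^*-x$ is at most $-\eps\Delta_i/L$; for $\Delta_i=0$ this follows directly from quasiconvexity. Each exact step decreases $\ip Fz$ by at least $\eps^2/(2\bar\alpha)$. Hence (\ref{res}) gives $\ip{g^k}{x-x^*}\ge(N-1-k)\eps^3/(2L\bar\alpha)$, and it remains to sum (\ref{fejer}).
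\end{remark}

\section{Rate Analysis II: Differentiable Case}

From now on $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{A counting lemma}

At a Pareto point the individual gradients need not be small, so Lemma \ref{ball} with $y=x^*$ may give only a small radius. We compare each iterate instead with a later one at which the gradient and the weight have about the same size.

\begin{lemma}\label{count}
Let $f$ be quasiconvex and $L$-smooth. Let $y_1,\dots,y_M\in\R^n$, $\lambda_1,\dots,\lambda_M\in(0,1]$ and $e,\eta,B,G>0$ satisfy
\begin{enumerate}
\item[(a)] $e/\lambda_j\le\|\nabla f(y_j)\|\le G$ for all $j$;
\item[(b)] $f(y_j)-f(y_q)\ge\eta/\max\{\lambda_j,\lambda_q\}$ for $j<q$;
\item[(c)] $\sum_{j<q}\lambda_j\ip{\nabla f(y_j)}{y_j-y_q}\le B$ for all $q$.
\end{enumerate}
Then
\[
M\le C\Big(\frac{LB^2}{\eta e^2}\Big)^{1/3}+C\Big(1+\sqrt{B/\eta}\Big)\log_2^2\frac{2G}e .
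\]
\end{lemma}
\begin{proof}
For integers $b,c\ge0$, let the class $(b,c)$ consist of the indices $j$ with
\[
2^{-b-1}<\lambda_j\le2^{-b},\qquad 2^ce\le\lambda_j\|\nabla f(y_j)\|<2^{c+1}e .
\]
In this class $2^{b+c}e\le\|\nabla f(y_j)\|<2^{b+c+2}e$. So at most $\log_2^2(2G/e)$ classes are nonempty.

Suppose a class has $2h$ or $2h+1$ elements, with $h\ge1$. Let $q$ be its last element and let $j$ be one of its first $h$ elements. Applying (b) to consecutive elements of the class gives $f(y_j)-f(y_q)\ge\Delta:=2^b\eta h$. Lemma \ref{ball} applies with $r=\min\{\Delta/(2^{b+c+3}e),\sqrt{\Delta/L}\}$. All terms in (c) are nonnegative by (\ref{qc}), so
\[
B\ge h\,2^ce\,r=h\min\big\{\eta h/8,\ 2^{c+b/2}e\sqrt{\eta h/L}\big\}.
\]
Therefore $h\le\sqrt{8B/\eta}+2^{-(b+2c)/3}\big(LB^2/(\eta e^2)\big)^{1/3}$. Summing $2h+1$ over the nonempty classes proves the lemma.
\end{proof}

\subsection{The SPP algorithm}

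In the next two theorems $G=2LD+\max_i\|\nabla F_i(x^0)\|$.

\begin{theorem}\label{smup}
Assume $\bf(H_1)$ and $\bf(H_2)$, let each $F_i$ be $L$-smooth, and let $\sqrt m\,L\le\alpha_k\le\bar\alpha$. For every choice of weights, $R_N\ge\eps>0$ implies
\begin{equation}\label{bound}
N\le Cm^2\,\frac{\bar\alpha D}\eps\left[\Big(\frac{LD}\eps\Big)^{1/3}+\log_2^2\frac{8mG}\eps\right].
\end{equation}
In particular $\min_{1\le k\le N}\theta(x^k)\le R_N=O(N^{-3/4})$, with a constant independent of $n$.
\end{theorem}
\begin{proof}
As $\Omega_k$ is convex, (\ref{res}) gives
\begin{equation}\label{vi}
\ip{g^k}{y-x^{k+1}}\le\sum_iz_{k,i}\ip{\nabla F_i(x^{k+1})}{y-x^{k+1}}\qquad(y\in\Omega_k).
\end{equation}
Take $y=x^k$ and use $L\sum_iz_{k,i}\le\alpha_k$. Then
\[
\sum_iz_{k,i}\Big(\ip{\nabla F_i(x^{k+1})}{x^k-x^{k+1}}-\frac L2s_k^2\Big)\ge\frac{\alpha_ks_k^2}2 .
\]
Assign each $k<N$ to an objective $i$ whose term is at least $\alpha_ks_k^2/(2m)$. For this $i$, the Cauchy--Schwarz inequality and (\ref{taylor}) give
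\[
z_{k,i}\|\nabla F_i(x^{k+1})\|\ge e:=\frac\eps{2m},\qquad
z_{k,i}\big(F_i(x^k)-F_i(x^{k+1})\big)\ge\eta:=\frac{\eps^2}{2m\bar\alpha}.
\]
Some objective $i$ receives indices $k_1<\dots<k_M$ with $M\ge N/m$. Put $f=F_i$, $y_j=x^{k_j+1}$ and $\lambda_j=z_{k_j,i}$. Since $\|x^k-x^0\|\le2D$ and $F_i(x^k)$ is nonincreasing, conditions (a) and (b) of Lemma \ref{count} hold.

For $k\le k_q$, (\ref{fejer}) and (\ref{vi}) yield
\[
\sum_lz_{k,l}\ip{\nabla F_l(x^{k+1})}{x^{k+1}-y_q}\le\frac{\bar\alpha}2\big(\|x^k-y_q\|^2-\|x^{k+1}-y_q\|^2\big).
\]
Every term on the left is nonnegative by (\ref{qc}). Summing over $k$ gives (c) with $B=2\bar\alpha D^2$. Finally $B\ge\eta$, because $\eps\le\bar\alpha D$. Lemma \ref{count} now gives (\ref{bound}).
\end{proof}

\subsection{Explicit steps}

The steepest descent method of \cite{FS}, with constant step $1/\alpha$, is
\begin{equation}\label{sd}
x^{k+1}=x^k-\frac1\alpha\sum_i\lambda_{k,i}\nabla F_i(x^k),
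\end{equation}
where the convex combination is the one of least norm. Thus $\alpha s_k=\theta(x^k)$.

\begin{theorem}\label{sdup}
Let $\{x^k\}$ be generated by (\ref{sd}) with $\alpha\ge L$. Assume $\bf(H_1)$ and $\bf(H_2)$, and let each $F_i$ be $L$-smooth. If $\theta(x^k)\ge\eps>0$ for all $k<N$, then (\ref{bound}) holds with $\bar\alpha=\alpha$.
\end{theorem}
\begin{proof}
Minimality of the norm gives $\ip{\nabla F_i(x^k)}{x^k-x^{k+1}}\ge\alpha s_k^2$. So every objective decreases by at least $\alpha s_k^2/2$ at step $k$. Let $S=\sum_{k<N}s_k^2$. By (\ref{taylor}),
\[
\frac\alpha2S\le\sum_i\lambda_{0,i}\big(F_i(x^0)-F_i(x^*)\big)\le\alpha\sqrt S\,D+\frac\alpha2D^2,
\]
whence $S\le6D^2$. For every $y$,
\begin{equation}\label{sdid}
\frac2\alpha\sum_i\lambda_{k,i}\ip{\nabla F_i(x^k)}{x^k-y}=\|x^k-y\|^2-\|x^{k+1}-y\|^2+s_k^2 .
\end{equation}
With $y=x^*$ this gives $\|x^k-x^*\|^2\le7D^2$. Hence $\|x^k-x^0\|\le4D$ and $\|\nabla F_i(x^k)\|\le2G$ for $k\le N$.

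Some $i$ has $\lambda_{k,i}\ge1/m$ for at least $N/m$ indices $k<N$. Apply Lemma \ref{count} to $F_i$, the corresponding points $x^k$ and the weights $\lambda_{k,i}$. Conditions (a) and (b) hold with $e=\eps/(2m)$, $\eta=\eps^2/(2m\alpha)$ and $2G$ in place of $G$. Summing (\ref{sdid}) gives (c) with $B=11\alpha D^2\ge\eta$.
\end{proof}

For one objective the argument is shorter and the constant is explicit.

\begin{proposition}\label{gd}
Let $f$ be quasiconvex and $L$-smooth, with a minimizer $x^*$ such that $\|x^0-x^*\|\le D$. The iterates $x^{k+1}=x^k-\nabla f(x^k)/L$ satisfy
\[
\min_{0\le k<N}\|\nabla f(x^k)\|\le\sqrt{3/2}\;LD\,N^{-3/4}.
\]
\end{proposition}
\begin{proof}
Call the left side $\eps$, and define $r_k\ge0$ by $Lr_k^2/2=f(x^k)-f(x^*)$. Step $j$ decreases $f$ by at least $Ls_j^2/2$, so $r_k\ge\max\{s_k,\sqrt{N-k}\,\eps/L\}$. By Lemma \ref{ball},
\[
\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ge2s_kr_k-s_k^2\ge s_kr_k\ge\sqrt{N-k}\,\eps^2/L^2 .
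\]
Summing gives $D^2\ge\frac23N^{3/2}\eps^2/L^2$.
\end{proof}

\section{Sharpness in the Differentiable Case}

\begin{theorem}\label{smlow}
There are absolute constants $c,C>0$ with the following property. Let $D>0$, $0<L\le\alpha$ and $N\ge C\alpha/L$. There exist $n\le C\log(LN/\alpha)$, an $L$-smooth quasiconvex $C^\infty$ function $f:\R^n\to[0,\infty)$ whose only critical points are global minimizers, and a point $x^0$ within distance $D$ of a minimizer, such that the SPP iterates for $f$ with $\alpha_k=\alpha$ are unique and satisfy
\[
\|\nabla f(x^k)\|\ge c\,LD\Big(\frac\alpha{LN}\Big)^{3/4}\qquad(0\le k\le N).
\]
The same holds, with another such $f$, for the iterates $x^{k+1}=x^k-\nabla f(x^k)/\alpha$.
\end{theorem}

For $m$ objectives and a constant weight $z$, take $F_i=f/\sum_lz_l$ in (\ref{spp}), or $F_i=f$ in (\ref{sd}). The iterates are unchanged, and $\theta\ge\|\nabla f\|/\sqrt m$. So the order $N^{-3/4}$ in Section 5 is sharp for every $m$, both for the residual and for $\theta$.

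The proof constructs a function whose sublevel sets are the images of one convex set under a screw motion. The iterates lie on an orbit of this motion, a helix with $J$ widely separated groups of frequencies. The gradient is small on the helix and may grow by a bounded factor at each scale as one moves away from it. The helix is modeled on the screw lines of von Neumann and Schoenberg \cite{vNS} and on Assouad's snowflake embedding \cite{Ass}. The idea of a function that varies along an almost critical curve goes back to Whitney \cite{Whi}. The difficulty here is to keep the sublevel sets convex and nested while the curve follows the gradient.

\subsection{One scale}

Let $P\ge4$ be an integer, to be fixed below. Regard $\C^P$ as a real Euclidean space with $\ip y{y'}=\operatorname{Re}\sum_ly_l\overline{y'_l}$. With $l=1,\dots,P$, define
\[
U_s=\operatorname{diag}(e^{\ii ls}),\quad W=\operatorname{diag}(\sqrt l\,),\quad
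\mu_l=1-\frac l{P+1},\quad\Lambda=\sum_l\frac{\mu_l}l,\quad
\omega_l=\sqrt{\frac{\mu_l}{l\Lambda}},\quad\rho=\frac1{100\Lambda}.
\]
Then $\|\omega\|=1$, $\sum_l\mu_l=P/2$ and $1/2\le\Lambda\le1+\log P$. The derivative of $U_s$ at $s=0$ is $\ii W^2$.

\begin{lemma}\label{block}
Let $v\in\C^P$ satisfy $\|v+\ii\omega\|\le\rho/2$. There is a convex, $4$-Lipschitz, $C^\infty$ function $A$ of $Y=(y,r)\in\C^P\times(0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $s\mapsto A(U_{-s}y,r)+s$ is nondecreasing for every $(y,r)$;
\item[(ii)] on $\{\|Y\|\ge11\}$, $A(Y)$ depends only on $\|Y\|$;
\item[(iii)] $\|\nabla^2A(Y)\|\le C_P/r$ for $r\ge1$, where $C_P$ depends only on $P$;
\item[(iv)] if $\|y-\omega\|<2\rho$, then $\nabla_y^2A(y,1)[h,h]\ge\frac\rho8\|h\|^2$ for all $h$, and $\frac d{ds}A(U_{-s}y,1)|_{s=0}\ge\rho P$;
\item[(v)] $\nabla_yA(\omega,1)=v$.
\end{enumerate}
\end{lemma}
\begin{proof}
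Put $\nu_0=-\ii\omega$ and $\nu=v-\rho\omega/(2\sqrt2)$, so that $\|\nu-\nu_0\|\le\rho$. Define
\[
H(y)=\sup_{u\ge0}\big\{\ip{U_{-u}\nu}{y}-u\big\}.
\]
This function is convex and $2$-Lipschitz, with $H(0)=0$. Also $H(U_{-s}y)+s=\sup_{u\le s}\{\ip{U_u\nu}y+u\}$ is nondecreasing in $s$.

We claim that
\begin{equation}\label{lin}
H(y)=\ip\nu y\quad\text{and}\quad\ip{\ii W^2\nu}y\ge\rho P\qquad\text{whenever }\|y-\omega\|\le3\rho .
\end{equation}
The Fej\'er kernel $K(u)=1+2\sum_l\mu_l\cos lu$ is nonnegative, and $K\ge P/2$ on $[0,1/P]$. Hence, for $u\ge0$,
\[
\ip{(U_{-u}-I)\nu_0}\omega-u=-\frac1\Lambda\sum_l\frac{\mu_l}l\sin lu-u\le-\frac1{2\Lambda}\int_0^uK\le-25\rho\min\{Pu,1\}.
\]
If $\|y-\omega\|\le3\rho$, then $|\ip{T\nu}y-\ip{T\nu_0}\omega|\le5\rho\|T\|$ for every linear map $T$. Taking $T=U_{-u}-I$, whose norm is at most $2\min\{Pu,1\}$, shows that the supremum defining $H(y)$ is attained at $u=0$. Taking $T=\ii W^2$, for which $\|T\|=P$ and $\ip{T\nu_0}\omega=50\rho P$, gives the second part of (\ref{lin}).

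Let $M(Y)=\max\{H(y),3\|Y\|-10\}$ on $\C^P\times\R$. Then $M(Y)=3\|Y\|-10$ for $\|Y\|\ge10$, and $M(Y)=\ip\nu y$ within distance $3\rho$ of $(\omega,1)$. Let $\widetilde M$ be the convolution of $M$ with a fixed smooth radial probability density supported in the ball of radius $\rho$. Set
\[
A(Y)=\widetilde M(Y)+\tfrac\rho2\|Y\| .
\]
This convolution preserves convexity, Lipschitz constants and affine functions, and it commutes with orthogonal maps. This gives (i), (ii) and the general properties of $A$. The Hessian of $\widetilde M$ is bounded in terms of $P$, and its norm is at most $3/(\|Y\|-\rho)$ for $\|Y\|\ge11$. This gives (iii). Finally, $A(y,1)=\ip\nu y+\frac\rho2\sqrt{1+\|y\|^2}$ for $\|y-\omega\|\le2\rho$. Together with (\ref{lin}), this gives (iv) and (v).
\end{proof}

\subsection{Joining the scales}

Fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Put $C_0=8\|\zeta''\|_\infty+3\|\zeta'\|_\infty\ge1$. Since $1/\rho=O(\log P)$, we can fix $P$ once and for all so that
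\begin{equation}\label{choice}
a:=\sqrt P\qquad\text{satisfies}\qquad a\rho^3\ge2000\,C_0 .
\end{equation}
From now on $P$, $a$ and $\rho$ are absolute constants.

Let $J\ge1$, and let $A_1,\dots,A_J$ be given by Lemma \ref{block} for vectors $v_1,\dots,v_J$. For $w=(w_1,\dots,w_J)\in(\C^P)^J$ define
\[
q_0=0,\qquad q_j=2q_{j-1}+\rho^{-2}\|w_j-\omega\|^2,\qquad c_{jk}=1+a^{2j-J-k-1}\quad(0\le k<j\le J),
\]
\[
r_j=1+11\sum_{k<j}c_{jk}\,\zeta(q_k),\qquad\Psi(w)=\sum_{j=1}^Ja^{-j}A_j(w_j,r_j).
\]
When a block $w_k$ leaves $\omega$, the later $r_j$ grow. By Lemma \ref{block}(ii) and (iii), this makes the later terms rotation invariant and reduces their curvature. Summing two geometric series gives
\begin{equation}\label{sumc}
\sum_{j>k}a^{-j}c_{jk}\le4a^{-k-1}.
\end{equation}

The \emph{depth} of $w$ is the largest $p\in\{0,\dots,J\}$ with $q_p\le2$. Since $q_k\ge2q_{k-1}$, we have $q_k\le1$ for $k<p$ and $q_k>2$ for $k>p$. So all derivatives of $\zeta(q_k)$ vanish at $w$ when $k\ne p$. In computing derivatives at $w$, the only cutoff that varies is therefore $\chi=\zeta(q_p)$. We shall use four facts at a point of depth $p$.
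\begin{enumerate}
\item[(D1)] For $j\le p$, $\|w_j-\omega\|<2\rho$, $r_j=1$, and all derivatives of $r_j$ vanish.
\item[(D2)] For $j>p$, the derivatives of $r_j$ are those of $11c_{jp}\chi$. Also $c_{p+1,p}\le2$ if $p<J$.
\item[(D3)] For $j\ge p+2$, $r_j\ge1+11c_{j,p+1}$. Hence $r_j\ge12$ and $r_j\ge c_{jp}/a$.
\item[(D4)] With $|h|_p^2=\rho^{-2}\sum_{j\le p}2^{p-j}\|h_j\|^2$, we have $|\ip{\nabla\chi}h|\le C_0|h|_p$ and $|\nabla^2\chi[h,h]|\le C_0|h|_p^2$.
\end{enumerate}
The last one follows from $q_p=|w-(\omega,\dots,\omega)|_p^2\le2$.

\begin{lemma}\label{join}
The function $\Psi$ is convex and $C^\infty$. At a point $w$ of depth $p$,
\[
2a+\frac d{dt}\Psi\big(U_{-Pt}w_1,\,U_{-P^2t}w_2,\dots,U_{-P^Jt}w_J\big)\Big|_{t=0}\ge a^p .
\]
\end{lemma}
\begin{proof}
Smoothness follows from $r_j\ge1$. By (D2) and (\ref{sumc}), the partial derivative of $\Psi$ with respect to $\chi$ has absolute value at most $4\cdot11\cdot4a^{-p-1}=176a^{-p-1}$. Each $A_j$ is jointly convex. So the chain rule, (D1), (D4) and Lemma \ref{block}(iv) give
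\[
\nabla^2\Psi[h,h]\ge\frac\rho8\sum_{j\le p}a^{-j}\|h_j\|^2-176\,C_0a^{-p-1}|h|_p^2
\ge\Big(\frac\rho8-\frac{176\,C_0}{a\rho^2}\Big)\sum_{j\le p}a^{-j}\|h_j\|^2 .
\]
This is nonnegative by (\ref{choice}).

Now consider the derivative in $t$, first with the $r_j$ held fixed. By Lemma \ref{block}, a block $j\le p$ contributes at least $a^j\rho P$, block $p+1$ contributes at least $-a^{p+1}$, and later blocks contribute zero. If $p=0$, then $\chi$ is constant and the total is at least $-a$, as required.

If $p\ge1$, the velocity $\dot w$ satisfies $\|\dot w_j\|\le2P^{j+1}$ for $j\le p$, so $|\dot w|_p\le3P^{p+1}/\rho$. Including the variation of $\chi$, the total is at least
\[
a^pP\Big(\rho-\frac1a-\frac{528\,C_0}{a\rho}\Big)\ge\frac{a^pP\rho}2\ge a^p .\qedhere
\]
\end{proof}

\subsection{A quasiconvex function with a helical trajectory}

\begin{proposition}\label{helix}
There is an absolute constant $C_1\ge1$ with the following property. Let $J\ge1$, $\ell=a^{J/2}$ and $0<|h|\le1/(C_1\ell^4)$. There exist a quasiconvex $C^\infty$ function $f_0$ on $\R^{2PJ+1}$ without critical points, a curve $\gamma$, and a number $V_0\in[1,C_1\ell^2]$ such that
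\[
\|\nabla f_0\|\le C_1\ell,\qquad\|\nabla^2f_0\|\le C_1\ell^2,\qquad\|\gamma(2)-\gamma(0)\|\le C_1,
\]
and, for all $t\in\R$,
\begin{equation}\label{orbit}
f_0(\gamma(t))=-t,\qquad V_0\nabla f_0(\gamma(t))=-\frac{\gamma(t+h)-\gamma(t)}h,\qquad V_0\|\nabla f_0(\gamma(t))\|\ge\frac\ell2 .
\end{equation}
\end{proposition}
\begin{proof}
{\it Step 1: definition.} Put
\[
v_j=-W^{-2}\,\frac{U_{P^jh}-I}{P^jh}\,\omega .
\]
The inequality $|e^{\ii u}-1-\ii u|\le u^2/2$ gives $\|v_j+\ii\omega\|\le P^{j+1}|h|/2$. Since $P^J=\ell^4$, this is at most $\rho/2$ provided $C_1\ge P/\rho$. Let $\Psi$ be built from these vectors.

Let $b=\sqrt{2a}$. For $x=(x_0,x_1,\dots,x_J)\in\R\times(\C^P)^J$ and $t\in\R$, define
\[
y_j=a^{3j/2}Wx_j,\qquad w_j=U_{-P^jt}\,y_j,\qquad
\Phi(x,t)=b^2t-bx_0+\Psi(w)-\Psi(\omega,\dots,\omega).
\]
By Lemma \ref{join}, $\Phi$ is convex in $x$, and
\begin{equation}\label{V}
V:=\partial_t\Phi\ge a^p\ge1,\qquad\text{where $p$ is the depth of $w$.}
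\end{equation}
Hence $\Phi(x,t)=0$ has a unique solution $t=\tau(x)$, and $\tau$ is $C^\infty$. Set $f_0=-\tau$. The set $\{f_0\le-t\}=\{\Phi(\cdot,t)\le0\}$ is convex, so $f_0$ is quasiconvex. Its gradient $\nabla_x\Phi/V$ has first coordinate $-b/V\ne0$.

\smallskip
{\it Step 2: the first derivative.} Fix $(x,t)$, with $w$ of depth $p$. Fix also a unit vector $\xi=(\xi_0,\dots,\xi_J)$ and a number $\sigma$ with $|\sigma|\le C\ell a^{-p}$. Dots denote derivatives at $s=0$ along the line $(x+s\xi,t+s\sigma)$. We have
\[
\|\dot y_j\|\le Ca^{3j/2}\|\xi_j\|\le C\ell a^j,\qquad\ddot y_j=0 .
\]
Call block $j$ \emph{rotating} if $\|(w_j,r_j)\|\le11$ at $(x,t)$. By (D1) and (D3), every $j\le p$ is rotating and no $j\ge p+2$ is. For a rotating block, $\|y_j\|\le11$ and $P^j|\sigma|\le C\ell a^j$. Therefore
\begin{equation}\label{wdot}
\|\dot w_j\|\le C\ell a^j,\qquad\|\ddot w_j\|\le C\ell^2a^{2j}\qquad\text{for rotating blocks.}
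\end{equation}
By (D4),
\begin{equation}\label{chidot}
|\dot\chi|\le C_0|\dot w|_p\le C\ell a^p,\qquad
|\ddot\chi|\le C_0\big(|\dot w|_p^2+|\ddot w|_p\big)\le C\ell^2a^{2p}.
\end{equation}
Take first $\sigma=0$. Then $\|\dot w_j\|=\|\dot y_j\|$ for all $j$, and
\[
|\dot\Phi|\le b+C\sum_ja^{j/2}+Ca^{-p}|\dot\chi|\le C\ell .
\]
Thus $\|\nabla_x\Phi\|\le C\ell$. At $t=\tau(x)$, (\ref{V}) gives $\|\nabla\tau(x)\|\le C\ell a^{-p}\le C\ell$.

\smallskip
{\it Step 3: the second derivative.} By Step 2, we may take $t=\tau(x)$ and $\sigma=\ip{\nabla\tau(x)}\xi$. Differentiating $\Phi(x,\tau(x))=0$ twice gives
\[
V\,\nabla^2f_0(x)[\xi,\xi]=\ddot\Phi .
\]
In view of (\ref{V}), it suffices to show that $|\ddot\Phi|\le C\ell^2a^p$.

Put $Z_j=(w_j,r_j)$ for rotating blocks and $Z_j=(y_j,r_j)$ for the others. By Lemma \ref{block}(ii), $\Psi(w)=\sum_ja^{-j}A_j(Z_j)$ near $(x,t)$. By Lemma \ref{block}(iii),
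\[
|\ddot\Phi|\le C\sum_ja^{-j}\Big(\frac{\|\dot Z_j\|^2}{r_j}+\|\ddot Z_j\|\Big).
\]
For $j\le p+1$, (D1), (D2), (\ref{wdot}) and (\ref{chidot}) show that the $j$-th term is at most $C\ell^2a^j$. These terms sum to at most $C\ell^2a^p$. For $j\ge p+2$, (D2) and (D3) bound the $j$-th term by
\[
Ca^{-j}\Big(\frac{a^{3j}\|\xi_j\|^2}{c_{jp}}+c_{jp}\big(\dot\chi^2+|\ddot\chi|\big)\Big)
\le C\ell^2a^p\|\xi_j\|^2+C\ell^2a^{2p}a^{-j}c_{jp}.
\]
Here we used $c_{jp}\ge a^{2j-J-p-1}$ and $a^J=\ell^2$. By (\ref{sumc}) and $\|\xi\|=1$, these terms also sum to at most $C\ell^2a^p$. Hence $\|\nabla^2f_0\|\le C\ell^2$.

\smallskip
{\it Step 4: the trajectory.} The maps
\[
S_s(x)=\big(x_0+bs,\,U_{Ps}x_1,\dots,U_{P^Js}x_J\big)
\]
form a group of isometries. We have $\Phi(S_sx,t+s)=\Phi(x,t)$, so $f_0(S_sx)=f_0(x)-s$. Let
\[
\gamma(t)=\big(bt,\ (a^{-3j/2}W^{-1}U_{P^jt}\,\omega)_{1\le j\le J}\big)=S_t\gamma(0).
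\]
Clearly $\|\gamma(2)-\gamma(0)\|\le C$ and $\|\gamma'(0)\|\le C\ell$. At $(\gamma(t),t)$ all $w_j$ equal $\omega$. Hence $\Phi(\gamma(t),t)=0$, that is, $f_0(\gamma(t))=-t$. By (D1), Lemma \ref{block}(v) and the choice of $v_j$,
\[
\nabla_x\Phi(\gamma(0),0)=\big(-b,\ (a^{j/2}Wv_j)_{1\le j\le J}\big)=-\frac{\gamma(h)-\gamma(0)}h .
\]
The norm of this vector is at least $\ell\|v_J\|\ge\ell/2$. Put $V_0=V(\gamma(0),0)$. Differentiating $\Phi(\gamma(t),t)=0$ gives $V_0\le\|\nabla_x\Phi\|\,\|\gamma'(0)\|\le C\ell^2$. This proves (\ref{orbit}) for $t=0$, and the isometries $S_t$ extend it to every $t$. None of the constants $C$ depends on $C_1$, so we may take $C_1$ larger than all of them.
\end{proof}

\subsection{Proof of Theorem \ref{smlow}}

Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,-2]$, $\phi'>0$ on $(-2,\infty)$ and $\phi'=1$ on $[-1,\infty)$. Take $h=-1/N$ for the SPP algorithm and $h=1/N$ for gradient descent. Whenever Proposition \ref{helix} applies, the function
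\[
f=\frac{\alpha V_0}N\,\phi\circ f_0
\]
satisfies $\|\nabla^2f\|\le C_2\alpha\ell^4/N$, with an absolute constant $C_2\ge C_1$. Let $J$ be the largest integer with $2C_2\alpha P^J\le LN$. For $N\ge2C_2P\alpha/L$ we have $J\ge1$. Since $\ell^4=P^J$ and $L\le\alpha$, the proposition does apply. Moreover $f$ is $L/2$-smooth, and
\[
\ell^4>\frac{LN}{2C_2P\alpha},\qquad n=2PJ+1\le C\log\frac{LN}\alpha .
\]
The function $f$ is nonnegative and quasiconvex. Its critical points are exactly its zeros, and $\gamma(2)$ is one of them.

Put $x^k=\gamma(k/N)$ for $0\le k\le N$. At these points $\phi'(f_0)=1$, so (\ref{orbit}) gives $\|\nabla f(x^k)\|\ge\alpha\ell/(2N)$. For $k<N$ it also gives
\[
\alpha(x^k-x^{k+1})=\begin{cases}\nabla f(x^{k+1})&\text{if }h=-1/N,\\ \nabla f(x^k)&\text{if }h=1/N.\end{cases}
\]
The second case is gradient descent. In the first case $x^{k+1}\in\Omega_k$ minimizes the strictly convex function $f+\frac\alpha2\|\cdot-x^k\|^2$. As $\Omega_k$ is convex, $x^{k+1}$ is the only solution of (\ref{spp}).

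Finally, put $\lambda=D/C_1$ and replace $f$ by $\lambda^2f(\cdot/\lambda)$ and $x^k$ by $\lambda x^k$. The smoothness constant and both recursions are preserved. The distance from $x^0$ to a minimizer is now at most $D$, and
\[
\|\nabla f(x^k)\|\ge\frac{D\alpha\ell}{2C_1N}\ge c\,LD\Big(\frac\alpha{LN}\Big)^{3/4}.
\]
This completes the proof.\qed

\section{Conclusion}

Quasiconvexity alone makes the SPP algorithm faster, uniformly in the dimension, than the Fej\'er inequality predicts. The worst-case number of iterations needed to reach a residual $\eps$ has order $\eps^{-2+2^{-m}}$ for $m$ Lipschitz objectives and $\eps^{-4/3}$ for smooth ones. The latter is also the exact order for steepest descent.

The lower bounds concern these methods, and do not apply to all first-order algorithms. We have not optimized the absolute constants or the polynomial factors in $m$. Three cases remain open: smooth objectives with $\alpha_k$ much smaller than $L$, objectives with bounded derivatives of higher order, and the iteration without the constraint $\Omega_k$ proposed in \cite[Section 8]{PAVO}.

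\end{document}
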